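\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\KK}{\mathcal K}
\newcommand{\OO}{\mathcal O}
\newcommand{\sfb}{\mathsf b}
\newcommand{\sfe}{\mathsf e}
\newcommand{\sfK}{\mathsf K}
\newcommand{\sfJ}{\mathsf J}
\newcommand{\hT}{\widehat\Theta}
\newcommand{\tT}{\widetilde\Theta}
\newcommand{\vt}{\vartheta}

\begin{document}
\title{The central limit theorem for the doubly stochastic self-exciting process: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the central limit theorem for the average of bias-corrected local maximum likelihood estimators (MLE) of an exponential Hawkes process with random time-varying parameters. One relative entropy bound makes the parameter constant on each block. One Taylor expansion then reduces the estimation error to a sum of independent variables. The theorem was stated by Clinet and Potiron, and we show that it is false exactly as printed: the excitation inherited from earlier blocks adds a first-order term to the bias. The theorem holds if this term is included in the correction. It also holds with the original correction if earlier events are kept in the fitted intensity. We prove both forms, with the original rate, variance, stable convergence and range of block sizes, under weaker assumptions.
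\end{abstract}

\section{Introduction}
Trades and quotes arrive in clusters, and the way they cluster changes during the day. The usual model of clustering is the self-exciting process of \cite{Hawkes}, with intensity $\nu+\int_0^{t-}ae^{-b(t-s)}dN_s$. For constant parameters, the MLE was studied in \cite{Ogata}, its moments in \cite{CY} and its second-order expansion in \cite{Goda}. Time-varying versions appear in \cite{ChenHall} and \cite{Roueff}, and more recently in \cite{KCD} and \cite{DGL}, where a single parametric likelihood is maximized over the whole sample.

\smallskip
Clinet and Potiron \cite{CP} let $\theta_t^*=(\nu_t^*,a_t^*,b_t^*)$ be a stochastic process and estimate
\begin{equation}
\Theta=\frac1T\int_0^T\theta_t^*\,dt .
\end{equation}
With about $n$ events in total, they compute the MLE on blocks of about $h_n$ events, subtract the first-order bias of the parametric MLE, and average. Their main result is a global central limit theorem (GCLT) at rate $\sqrt n$ \cite[Theorem 5.4]{CP}.\footnote{All references to \cite{CP} are to its arXiv version.} Their argument, which is the only one we know, has four layers: conditional $L^p$ comparisons between the time-varying process and a parametric one, a local central limit theorem with moments based on \cite{CY} and on the large deviation inequalities of \cite{Yoshida}, an expansion of the conditional bias, and a stable martingale limit theorem used as in \cite{PM}.

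\smallskip
Our first contribution is a proof without these layers. It rests on three observations.
\begin{enumerate}
\item The upper bound on $h_n$ assumed in \cite{CP} makes the law of the \emph{whole sample} close in total variation to a law with blockwise constant parameter. No moment or coupling estimate for the observed process is then needed.
\item The limiting log-likelihood falls off quadratically on the whole parameter set. This bounds the error of the MLE pathwise, in one line.
\item Given $\theta^*$, the leading terms of the local estimators are independent and the next ones are $1$-dependent. Lyapunov's theorem then gives the limit, and the conditioning makes it stable.
\end{enumerate}

Our second contribution concerns the statement. The local likelihood of \cite{CP} discards the events that precede the block. Their influence decays exponentially, but it shifts the mean of the score by a nonzero constant. The resulting bias has order $h_n^{-1}$, which exceeds $n^{-1/2}$, so the printed theorem fails even for constant parameters (Proposition \ref{prop:false}). We prove instead its two natural repairs (Theorem \ref{thm}).

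\smallskip
Several ingredients are borrowed. Making a parameter locally constant by a change of measure is the idea of \cite{MZ}, where it is applied to volatility. The Poisson coupling comes from \cite{BM}. The time change, the absorption argument for moments and the comparison of a block with a process started empty are in \cite{CP}. The bias calculation goes back to \cite{CS}, and averages of second-order expansions are studied for i.i.d.\ data in \cite{RN}. We also use $m$-dependent approximation in the spirit of \cite{Wu}, and the resolvent representation of a Hawkes process found, for example, in \cite{JR}.

\smallskip
Section 2 fixes the notation, Section 3 illustrates the two contributions on a Poisson example, and Section 4 describes the model. The results are stated in Section 5, and Section 6 concludes. All proofs are in the Appendix.

\section{The setup}
The horizon $T$ is fixed and $n\to\infty$. We divide $[0,T]$ into $B_n=n/h_n$ blocks of length $\Delta_n=Th_n/n$, where $B_n$ is an integer and $h_n\sim n^{1/\delta}$. The parameter set $K$ is a compact subset of $(0,\infty)^3$, and
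\[
U=\{(\nu,a,b)\in(0,\infty)^3: a<b\}.
\]
For a counting measure $\mu$ on $(0,\infty)$, a bounded interval $I$ and $\vt=(\nu,a,b)\in(0,\infty)^3$, put
\begin{equation}
\begin{split}
\lambda(t,\vt;\mu)&=\nu+\int_{(0,t)}ae^{-b(t-s)}\mu(ds),\\
\ell_I(\vt;\mu)&=\int_I\log\lambda(t,\vt;\mu)\,\mu(dt)-\int_I\lambda(t,\vt;\mu)\,dt .
\end{split}
\end{equation}
We write $\mu|_u$ for the restriction of $\mu$ to $(u,\infty)$, $\partial^k$ for the array of $k$th derivatives in $\vt$, and $\|\cdot\|_p$ for the norm of $L^p(\PP)$. Smooth means $C^\infty$.

\section{Outline of the problem: an illustrative example}
This section is only motivation. Consider a Poisson process with rate $n\nu_t$, where $\nu$ is positive and $\gamma$-H\"older. Let $\bar\nu_t$ be the value of $\nu$ at the start of the block containing $t$. The relative entropy between the laws with rates $n\bar\nu$ and $n\nu$ is at most
\[
n\int_0^T\frac{(\bar\nu_t-\nu_t)^2}{\nu_t}\,dt=O(n\Delta_n^{2\gamma}).
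\]
For $\gamma>\frac12$, we have $n\Delta_n^{2\gamma}\to0$ exactly when $\delta>\gamma/(\gamma-\frac12)$, which is the condition imposed in \cite{CP}. Every statistic then has the same limit law in the two models.

\smallskip
Now stretch time by the factor $n$, so that a block has length $H=h_nT$. Suppose that its rate is $\nu+xe^{-t}$, where the second term is left over from the past. The MLE of a constant rate is $N_H/H$. It is unbiased when $x=0$, but its bias is $x(1-e^{-H})/H$ in general. Averaging over blocks does not reduce this bias, and $\sqrt n/H\to\infty$. A correction computed in the model with $x=0$ is therefore not enough.

\section{The model}
Let $\theta^*=(\nu^*,a^*,b^*)$ be a process with values in the interior of $K$. Let $\overline N$ be an independent unit Poisson measure on $(0,\infty)^2$. Together they generate a filtration $(\F_t)$, for which $\theta^*$ is predictable. The observed process $N^n$ counts the points of $\overline N$ below the graph of its intensity
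\begin{equation}\label{model}
\lambda_*^n(t)=n\nu_t^*+\int_0^{t-}na_s^*e^{-nb_s^*(t-s)}dN_s^n,\qquad 0<t\le T.
\end{equation}
It is constructed one point at a time. It does not explode, because its intensity is at most an affine function of $N^n_{t-}$, so that a linear birth process dominates it. By independence, conditioning on $\F_T^{\theta^*}=\sigma(\theta^*_t,t\le T)$ amounts to making the path in \eqref{model} deterministic.

We work with the stretched process $N_t^*=N^n_{t/n}$, $0\le t\le nT$. Its blocks are
\[
I_i=(t_{i-1},t_i],\qquad t_i=iH,\qquad H=h_nT,\qquad 1\le i\le B_n .
\]

\section{Main results}
\subsection{Preliminary results}
We consider two local estimators, each an arbitrary measurable choice of maximizer:
\begin{equation}
\hT_{i,n}\in\arg\max_{\vt\in K}\ell_{I_i}(\vt;N^*|_{t_{i-1}}),\qquad
\tT_{i,n}\in\arg\max_{\vt\in K}\ell_{I_i}(\vt;N^*).
\end{equation}
The first is the local MLE of \cite[(5.7)]{CP}, since stretching time changes the log-likelihood by a term free of $\vt$. The second keeps the earlier events in the fitted intensity.

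For $\theta\in U$, let $N$ be, under $\PP_\theta$, the Hawkes process with intensity $\lambda(t,\theta;N)$, and let $\ell_t=\ell_{(0,t]}(\cdot\,;N)$. With limits taken as $t\to\infty$, define
\begin{equation}\label{defs}
\begin{aligned}
\Gamma(\theta)&=-\lim t^{-1}\E_\theta[\partial^2\ell_t(\theta)],&
\sfJ(\theta)_{l,jm}&=\lim t^{-1}\E_\theta[\partial_l\ell_t(\theta)\,\partial^2_{jm}\ell_t(\theta)],\\
\sfK(\theta)&=\lim t^{-1}\E_\theta[\partial^3\ell_t(\theta)],&
\sfe(\theta)&=\lim \E_\theta[\partial\ell_{(t,2t]}(\theta;N|_t)].
\end{aligned}
\end{equation}
Thus $\Gamma$ is the Fisher information, and the \emph{edge term} $\sfe$ is the mean score of a block whose past has been discarded.

\begin{proposition}[parametric quantities]\label{prop:par}
The limits \eqref{defs} exist and are smooth on $U$. For every $\theta\in U$, the matrix $\Gamma(\theta)$ is positive definite and the first coordinate of $\sfe(\theta)$ is strictly positive.
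\end{proposition}

Writing $\Gamma^{jk}$ for the entries of $\Gamma^{-1}$ and summing over repeated indices, set
\begin{equation}\label{b}
\sfb_k=\tfrac12\Gamma^{jk}\Gamma^{lm}(\sfK_{jlm}+2\sfJ_{l,jm}).
\end{equation}
This is the function $b$ of \cite[(10.14)]{CP}, where $\sfJ$ is written $C+Q$. Indeed, with $dM=dN-\lambda\,dt$ we have $\partial\ell_t=\int_0^t\partial\log\lambda\,dM$ and $\partial^2\ell_t=\int_0^t\partial^2\log\lambda\,dM-\int_0^t\lambda^{-1}\partial\lambda\,\partial\lambda^\top ds$, and these last two integrals produce $C$ and $Q$ respectively. Functions defined on $U$ are extended by zero outside $U$. Any other extension gives the same results.

\subsection{Global central limit theorem}
We use the following conditions.
\begin{description}
\item[{[E]}] Almost surely, $a_t^*<b_t^*$ for all $t\in[0,T]$.
\item[{[C]}] There are $\gamma\in(\frac12,1]$ and random variables $w(r)$, with $w(r)=O_\PP(r^{2\gamma})$ as $r\to0$, such that for each $t$,
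\[
\E\Big[\sup_{t\le s\le (t+r)\wedge T}|\theta_s^*-\theta_t^*|^2\,\Big|\,\F_t\Big]\le w(r)\quad\text{a.s.}
\]
\item[{[BC]}] $\gamma/(\gamma-\frac12)<\delta<3$.
\end{description}
The hypotheses of \cite[Theorem 5.4]{CP} imply these. We keep only the case $p=2$ of their regularity condition [C]-(i), and we drop their condition [C]-(iii). Define
\begin{equation}\label{est}
\hT_n^{(BC)}=\frac1{B_n}\sum_{i=1}^{B_n}\Big(\hT_{i,n}-\frac{(\sfb+\Gamma^{-1}\sfe)(\hT_{i,n})}{h_nT}\Big),\qquad
\tT_n^{(BC)}=\frac1{B_n}\sum_{i=1}^{B_n}\Big(\tT_{i,n}-\frac{\sfb(\tT_{i,n})}{h_nT}\Big).
\end{equation}

\begin{theorem}[GCLT]\label{thm}
Under \textnormal{[E]}, \textnormal{[C]} and \textnormal{[BC]}, each of $\sqrt n(\hT_n^{(BC)}-\Theta)$ and $\sqrt n(\tT_n^{(BC)}-\Theta)$ converges $\F_T^{\theta^*}$-stably in law to $V_T^{1/2}\xi$, where
\[
V_T=T^{-2}\int_0^T\Gamma(\theta_s^*)^{-1}ds
\]
and $\xi$ is a standard normal vector independent of $\F_T^{\theta^*}$.
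\end{theorem}

\subsection{What happens without the edge term?}
The estimator of \cite{CP} is $\hT_n^{(CP)}=B_n^{-1}\sum_i\{\hT_{i,n}-\sfb(\hT_{i,n})/(h_nT)\}$. It combines the first local MLE with the second correction. The same proof gives its limit behavior.

\begin{proposition}[remaining bias]\label{prop:false}
Under \textnormal{[E]}, \textnormal{[C]} and \textnormal{[BC]}, $\F_T^{\theta^*}$-stably in law,
\[
\sqrt n\Big(\hT_n^{(CP)}-\Theta-\frac1{h_nT^2}\int_0^T(\Gamma^{-1}\sfe)(\theta_s^*)\,ds\Big)\to V_T^{1/2}\xi .
\]
If $\theta^*$ is a constant, then $\sqrt n\,|\hT_n^{(CP)}-\Theta|\to\infty$ in probability.
\end{proposition}

A constant in $U\cap\operatorname{int}K$, with $\gamma=1$ and $2<\delta<3$, satisfies all the hypotheses of \cite[Theorem 5.4]{CP}. Some repair of that statement is therefore necessary.

\begin{remark}[where the term is lost]
The second display of \cite[Section 10.4]{CP} replaces the observed score by that of a process started empty, with a remainder claimed to tend to zero. The comparison lemmas invoked there apply only after time $h_n^\alpha T$ in the block. The initial stretch contributes a term of order one, with limiting mean $\sfe$. At the values $(\nu,a,b)=(0.8,11,30)$ simulated in \cite{CP}, the past directly triggers only $\nu a/(b(b-a))\approx0.015$ events per block on average. This may explain why the simulations did not reveal the term.
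\end{remark}

\section{Conclusion}
Under [BC], the data cannot distinguish the parameter from its blockwise constant approximation, and the GCLT reduces to a parametric expansion and the classical central limit theorem. Because the blocks are short, every contribution of order one to the mean score matters. The excitation inherited from the past must therefore be either fitted or corrected for.

\section{Appendix}
\subsection{Standard tools}
Besides Lyapunov's central limit theorem and Pinsker's inequality $d_{TV}\le\sqrt{\mathrm{KL}/2}$, we use four textbook facts.
\begin{description}
\item[(T1)] Suppose that the intensity of a non-explosive point process is a positive functional $\lambda_s(\mu)$ of its strict past. Then its law on $(0,t]$ has density $\exp\{\int_0^t\log\lambda_s\,\mu(ds)-\int_0^t(\lambda_s-1)ds\}$ with respect to the unit Poisson law \cite[Section 7.2]{DVJ}.
\item[(T2)] If $N$ has intensity $\lambda$, $dM=dN-\lambda\,dt$, $f$ is bounded and deterministic, and $p\ge2$, then $\|\int_0^t f\,dM\|_p\le C_p\big(\|\int_0^t f^2\lambda\,ds\|_{p/2}^{1/2}+\|\int_0^t|f|^p\lambda\,ds\|_1^{1/p}\big)$ \cite[Lemma 2.1.5]{JP}.
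\item[(T3)] For independent centered variables and $p\ge2$, $\|\sum X_j\|_p\le C_p(\sum\|X_j\|_p^2)^{1/2}$ (Marcinkiewicz--Zygmund).
\item[(T4)] For $g$ smooth on a box of $\mathbb R^d$, $\sup|g|\le C\sum_{k=0}^d\int|\partial^kg|$, where $C$ depends on the box (Sobolev; integrate once in each coordinate).
\end{description}
Throughout, $D$ is a compact subset of $U$, and $\KK\subset(0,\infty)^3$ is a compact box whose interior contains $K\cup D$. Suprema in $\vt$ are over $\KK$. The numbers $p\ge2$ and $k\ge0$ are arbitrary. Positive constants $c,C$ may change from line to line and may depend on $D,K,\KK,T,p,k$, but never on $n$, $i$ or a time variable.

\subsection{Construction of the piecewise constant Hawkes process}\label{sec:cons}
Let $\sigma:(0,\infty)\to D$ be a deterministic step function. For $u\ge0$, let $N^{(u)}$ be the process started empty at time $u$: it counts the points $(t,z)$ of $\overline N$ with $t>u$ and $z\le\lambda(t,\sigma_t;N^{(u)})$. Put $N=N^{(0)}$ and $\lambda_t=\lambda(t,\sigma_t;N)$. Unlike in \eqref{model}, the kernel here uses the parameter at the \emph{current} time.

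Domination by a linear birth process shows that all moments are finite on bounded intervals. Induction over the points gives $N^{(u)}\le N|_u$. Up to time $v$, the process $N^{(u)}$ depends only on the points of $\overline N$ with times in $(u,v]$.

Let $3c_0$ be the least value of $b$ on $\KK$, and set
\[
Z_t(\mu)=\int_{(0,t]}e^{-c_0(t-s)}\mu(ds),\qquad Z_t=Z_t(N).
\]
On $\KK$ we have $\lambda(t,\vt;\mu)\ge c$ and $x^ke^{-bx}\le Ce^{-2c_0x}$ for $x\ge0$. Hence, for $\mu'\le\mu$,
\begin{equation}\label{der}
|\partial^k\lambda(t,\vt;\mu)|\le C(1+Z_t(\mu)),\qquad
|\partial^k\lambda(t,\vt;\mu)-\partial^k\lambda(t,\vt;\mu')|\le CZ_t(\mu-\mu').
\end{equation}

\begin{lemma}[forgetting]\label{lem:forget}
The following bounds hold uniformly in $\sigma$.
\begin{description}
\item[(i)] For $t\ge u$, $\|Z_t\|_p\le C$ and $\|Z_t(N-N^{(u)})\|_p\le Ce^{-c(t-u)}$.
\item[(ii)] Let $I=(v,v']$ with $v\ge u$. For random counting measures $\mu'\le\mu\le N$ such that $\mu-\mu'\le N-N^{(u)}$,
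\[
\Big\|\sup_\vt|\partial^k\ell_I(\vt;\mu)|\Big\|_p\le C(1+|I|),\qquad
\Big\|\sup_\vt|\partial^k\ell_I(\vt;\mu)-\partial^k\ell_I(\vt;\mu')|\Big\|_p\le Ce^{-c(v-u)}.
\]
\end{description}
\end{lemma}

\begin{proof}
(i) Let $m_t=\sup_{s\le t}\|\lambda_s\|_p<\infty$. If $0\le f(s)\le Ce^{-c_0(t-s)}$, then (T2) and Minkowski's inequality give
\[
\Big\|\int_0^tf\,dN\Big\|_p\le m_t\int_0^tf\,ds+C(1+\sqrt{m_t}).
\]
Take $f(s)=ae^{-b(t-s)}$ with $(\nu,a,b)=\sigma_t$. We get $m_t\le m_t\max_D(a/b)+C(1+\sqrt{m_t})$, so $m_t\le C$. The choice $f(s)=e^{-c_0(t-s)}$ then bounds $\|Z_t\|_p$.

Let $d(t)\le C$ be the mean intensity of $N-N^{(u)}$. For $t>u$ it satisfies $d(t)=\int_0^tae^{-b(t-s)}d(s)ds$, again with $(\nu,a,b)=\sigma_t$. Choose $c<c_0$ so small that $\kappa=\max_Da/(b-c)<1$. The locally bounded function $g(t)=e^{c(t-u)}d(t)$ satisfies $g(t)\le C$ for $t\le u$ and $g(t)\le\kappa\sup_{s\le t}g(s)$ for $t>u$. Hence $g\le C$, and $\E Z_t(N-N^{(u)})\le Ce^{-c(t-u)}$. The $L^p$ bound follows from $\E X^p\le(\E X)^{1/2}(\E X^{2p-1})^{1/2}$, with $X=Z_t(N-N^{(u)})\le Z_t$.

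(ii) Let $J\subset(t-1,t]$ be an interval. For every $\mu$, both $\mu(J)$ and $\sup_{s\in J}Z_s(\mu)$ are at most $e^{c_0}Z_t(\mu)$. By \eqref{der} and the chain rule,
\[
\sup_\vt|\partial^k\ell_J(\vt;\mu)-\partial^k\ell_J(\vt;\mu')|\le C(1+Z_t)^{k+1}Z_t(\mu-\mu').
\]
The same inequality with $0$ in place of $\mu'$ gives $\sup_\vt|\partial^k\ell_J(\vt;\mu)|\le C(1+Z_t)^{k+2}$. Cut $I$ at $v+1,v+2,\dots$, apply H\"older's inequality and (i) to each piece, and sum.
\end{proof}

\subsection{The likelihood of the parametric Hawkes process}
The law $\PP_\theta$ corresponds to $\sigma\equiv\theta$. Define
\[
y_t(\theta,\vt)=\E_\theta\big[\lambda_t\log\lambda(t,\vt;N)-\lambda(t,\vt;N)\big],\qquad
\sfe_t(\theta',\theta)=\E\big[\partial\ell_{(t,2t]}(\theta;N|_t)\big],
\]
where in the second expectation $\sigma=\theta'$ on $(0,t]$ and $\sigma=\theta$ afterwards.

\begin{lemma}[smooth limits]\label{lem:smooth}
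As $t\to\infty$, $y_t$ and $\sfe_t$ converge to smooth functions $y$ on $U\times(0,\infty)^3$ and $\sfe_\infty$ on $U\times U$. On compact sets the convergence is uniform and exponentially fast, and so is that of each derivative.
\end{lemma}

\begin{proof}
Let $f_t$ stand for $y_t$ or $\sfe_t$. We show that $f_t$ is smooth and that, on compact sets,
\[
\text{(a)}\quad|f_{t+s}-f_t|\le Ce^{-ct}\ \text{ for }0\le s\le1,\qquad
\text{(b)}\quad\text{each derivative of $f_t$ is }O((1+t)^C).
\]
This suffices, by Landau's interpolation argument. Indeed, for $g=f_{t+s}-f_t$, Taylor's formula gives $|\partial_jg(x)|\le2\eta^{-1}\sup|g|+\eta\sup|\partial_j^2g|$, with suprema over the ball of radius $\eta$ around $x$. Taking for $\eta$ a small multiple of $e^{-ct/2}$ shows that (a) passes to the first derivatives, with a smaller $c$. By induction it passes to all derivatives, and we sum over unit steps in $t$.

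\emph{Proof of (a).} By a time shift, $y_t$ is obtained from $y_{t+s}$ on replacing $N$ by $N^{(s)}$. By \eqref{der} the difference is at most $C\,\E[(1+Z_{t+s})Z_{t+s}(N-N^{(s)})]$, and Lemma \ref{lem:forget}(i) applies.

For $\sfe_t$, put $v=t+s$ and work in the model that defines $\sfe_v$. The same shift gives $\sfe_t=\E\,\partial\ell_{(v,v+t]}(\theta;N^{(s)}|_v)$. Also $\E\,\partial\ell_{(v+t,2v]}(\theta;N^{(v)})=0$, since this score is a martingale increment. By Lemma \ref{lem:forget}(ii), with $u=s$ and $u=v$ respectively, replacing the measure by $N|_v$ changes each expectation by at most $Ce^{-ct}$. After this replacement their sum is $\sfe_v$.

\emph{Proof of (b).} By (T1), $f_t(x)=\int F(x,\mu)e^{L(x,\mu)}\pi(d\mu)$. Here $\pi$ is the unit Poisson law on $(0,2t]$, $F$ is the variable under the expectation, and
\[
L=\ell_{(0,t]}(\theta';\mu)+\ell_{(t,2t]}(\theta;\mu)+2t,
\]
with $\theta'=\theta$ in the case of $y_t$. Each $x$-derivative of $Fe^L$ equals $e^L$ times a polynomial in $F$ and in derivatives of $F$ and $L$. By Lemma \ref{lem:forget} and \eqref{der}, its $L^1(\pi)$ norm is $O((1+t)^C)$, locally uniformly in $x$. By (T4), its supremum over a small box is $\pi$-integrable. We may therefore differentiate under the integral sign, and (b) follows.
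\end{proof}

Since $\E_\theta\ell_t(\vt)=\int_0^ty_s(\theta,\vt)ds$, the lemma gives, uniformly on $D\times\KK$ and for all $j,k$,
\begin{equation}\label{mean}
\partial_\theta^j\partial_\vt^k\big\{\E_\theta\ell_t(\vt)-t\,y(\theta,\vt)\big\}=O(1).
\end{equation}
Differentiate under the integral sign as in (b), with $F=1$ and with $F=\ell_t(\vt)$. We find that, at $\vt=\theta$,
\begin{equation}\label{ident}
\partial_\vt y=0,\qquad\Gamma=-\partial_\vt^2y,\qquad\sfK=\partial_\vt^3y,\qquad\sfJ=\partial_\theta\partial_\vt^2y,
\end{equation}
and, more precisely, that
\begin{equation}\label{bartlett}
\begin{gathered}
\E_\theta\,\partial\ell_t=0,\qquad
\E_\theta[\partial\ell_t\,\partial\ell_t^\top]=-\E_\theta\,\partial^2\ell_t=t\Gamma+O(1),\\
\E_\theta[\partial_l\ell_t\,\partial_{jm}^2\ell_t]=t\sfJ_{l,jm}+O(1).
\end{gathered}
\end{equation}

\begin{lemma}[quadratic separation]\label{lem:sep}
For $\theta\in D$ and $\vt\in\KK$, $\ y(\theta,\theta)-y(\theta,\vt)\ge c|\vt-\theta|^2$.
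\end{lemma}

\begin{proof}
Write $\theta=(\nu,a,b)$, $\vt=(\nu',a',b')\ne\theta$, $\lambda_t'=\lambda(t,\vt;N)$ and $X_t=\lambda_t'-\lambda_t$. Then
\[
y_t(\theta,\theta)-y_t(\theta,\vt)\ge\E_\theta\big(\sqrt{\lambda'_t}-\sqrt{\lambda_t}\big)^2
\ge c\,\E_\theta\frac{X_t^2}{1+Z_t}
\ge\frac{c\,(\E_\theta X_t^2)^2}{\E_\theta[X_t^2(1+Z_t)]}
\ge\frac{c\,(\E_\theta X_t^2)^2}{|\vt-\theta|^2}.
\]
We used in turn $\log x\le2(\sqrt x-1)$, \eqref{der}, the Cauchy--Schwarz inequality, and $|X_t|\le C|\vt-\theta|(1+Z_t)$. It remains to show that $\liminf_t\E_\theta X_t^2\ge c|\vt-\theta|^2$.

On $(0,\infty)$ let $\phi(s)=ae^{-bs}$, $\psi(s)=ae^{-(b-a)s}$, $g(s)=a'e^{-b's}-\phi(s)$ and $G=g+g*\psi$. Since $\psi=\phi+\psi*\phi$, we have $g=G-G*\phi$. With $dM=dN-\lambda\,dt$, Fubini's theorem gives
\[
X_t=\nu'-\nu+\int_0^{t-}g(t-s)dN_s=\nu'-\nu+\nu\int_0^tG+\int_0^{t-}G(t-s)dM_s .
\]
As $\lambda\ge\nu$, it follows that
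\[
\liminf_t\E_\theta X_t^2\ge A^2:=\Big(\nu'-\nu+\nu\int_0^\infty G\Big)^2+\nu\|G\|_{L^2}^2 .
\]
The pair $(a,b)$ is a smooth function of the two numbers $\int_0^\infty\phi(s)e^{-js}ds=a/(b+j)$, $j=1,2$, and likewise for $(a',b')$. Since $\|\phi\|_{L^1}<1$, we get
\[
|a'-a|+|b'-b|\le C\|g\|_{L^2}\le2C\|G\|_{L^2}\le C'A .
\]
Then $|\int_0^\infty G|\le C\|g\|_{L^1}\le C(|a'-a|+|b'-b|)\le CA$, and so $|\nu'-\nu|\le CA$ as well.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:par}]
Existence and smoothness follow from \eqref{ident} and from $\sfe(\theta)=\sfe_\infty(\theta,\theta)$. Lemma \ref{lem:sep} shows that $\Gamma$ is positive definite. For $s>t$, let $R_s=\int_{(0,t]}ae^{-b(s-v)}dN_v$ be the discarded excitation. The first coordinate of $\sfe_t(\theta,\theta)$ is
\[
\E_\theta\int_t^{2t}\frac{dN_s}{\lambda_s-R_s}-t=\int_t^{2t}\E_\theta\frac{R_s}{\lambda_s-R_s}\,ds .
\]
The integrand is nonnegative. For $1\le t<s\le t+1$ we have $\E_\theta R_s\ge\nu ae^{-2b}$, so by Cauchy--Schwarz the integrand is at least $(\E_\theta R_s)^2/\E_\theta\lambda_s^2\ge c$.
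\end{proof}

\begin{lemma}[concentration]\label{lem:conc}
Under $\PP_\theta$, for $\theta\in D$ and $t\ge1$,
\[
\Big\|\sup_\vt\big|\partial^k\{\ell_t(\vt)-t\,y(\theta,\vt)\}\big|\Big\|_p\le C\sqrt t .
\]
\end{lemma}

\begin{proof}
By (T4) and \eqref{mean}, it suffices to bound the centered variable $\partial^k\ell_t(\vt)-\E_\theta\partial^k\ell_t(\vt)$, for each $k$ and uniformly over fixed $\vt$. Let $J_j=(j-1,j\wedge t]$ for $1\le j\le\lceil t\rceil$. Put $\zeta_{j,0}=0$ and $\zeta_{j,m}=\partial^k\ell_{J_j}(\vt;N^{((j-m)\vee0)})$ for $m\ge1$. Then
\[
\partial^k\ell_t(\vt)=\sum_{m\ge1}\sum_j(\zeta_{j,m}-\zeta_{j,m-1}),\qquad\|\zeta_{j,m}-\zeta_{j,m-1}\|_p\le Ce^{-cm},
\]
by Lemma \ref{lem:forget}(ii). The term $(j,m)$ depends only on the points of $\overline N$ with times in $(j-m,j]$. For fixed $m$, the terms whose indices $j$ lie in one residue class modulo $m$ are thus independent. By (T3), the centered sum has norm at most $C\sqrt t\sum_mme^{-cm}$.
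\end{proof}

\subsection{Reduction to piecewise constant parameters}
Put
\[
\theta_i=\theta^*_{(i-1)\Delta_n},\qquad
\omega_i=\sup_{(i-1)\Delta_n\le s\le i\Delta_n}|\theta_s^*-\theta_i|,\qquad\omega_0=0,\qquad
\rho_n=h_n\sum_{i=1}^{B_n}\omega_i^2 .
\]
In this subsection and the next, $\theta^*$ is a deterministic continuous path with range $D\subset U\cap\operatorname{int}K$. The process $N$ is that of Section \ref{sec:cons}, with $\sigma=\theta_i$ on $I_i$.

\begin{lemma}[freezing]\label{lem:freeze}
If $\rho_n\to0$, the total variation distance between the laws of $N$ and $N^*$ on $(0,nT]$ tends to zero.
\end{lemma}

\begin{proof}
Let $\lambda_t^*=\nu^*_{t/n}+\int_0^{t-}a^*_{s/n}e^{-b^*_{s/n}(t-s)}dN_s$ be the intensity functional of $N^*$, evaluated on $N$. By (T1) and $\log x\le x-1$, the relative entropy of the law of $N$ with respect to that of $N^*$ is
\[
\E\int_0^{nT}\Big(\lambda_t\log\frac{\lambda_t}{\lambda_t^*}-\lambda_t+\lambda_t^*\Big)dt
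\le\E\int_0^{nT}\frac{(\lambda_t-\lambda_t^*)^2}{\lambda_t^*}\,dt .
\]
Let $t\in I_i$ and $s\le t$. Either $t-s\ge H$, or $|\theta^*_{s/n}-\theta_i|\le2\omega_{i-1}+\omega_i$. Moreover $|ae^{-bx}-a'e^{-b'x}|\le C(|a-a'|+|b-b'|)e^{-2c_0x}$ on $\KK$. Hence
\[
|\lambda_t-\lambda_t^*|\le C(\omega_{i-1}+\omega_i+e^{-c_0H})(1+Z_t).
\]
Since $\lambda^*_t\ge c$ and $\|Z_t\|_2\le C$, the entropy is at most $C(\rho_n+ne^{-2c_0H})$, which tends to zero. Pinsker's inequality finishes the proof.
\end{proof}

\subsection{Expansion of the local MLE}
We now compute the local estimators from $N$ instead of $N^*$, and treat both at once. In the \emph{truncated case}, let $\hat\theta_i=\hT_{i,n}$, $\mathcal L_i(\vt;\mu)=\ell_{I_i}(\vt;\mu|_{t_{i-1}})$ and $\beta=\sfb+\Gamma^{-1}\sfe$. In the \emph{full case}, let $\hat\theta_i=\tT_{i,n}$, $\mathcal L_i(\vt;\mu)=\ell_{I_i}(\vt;\mu)$ and $\beta=\sfb$. In both cases $\hat\theta_i$ maximizes $\mathcal L_i(\cdot\,;N)$ over $K$.

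The functions $\mathcal L_i^\circ=\ell_{I_i}(\cdot\,;N^{(t_{i-1})})$ are independent, and $\mathcal L_i^\circ$ has the law of $\ell_H$ under $\PP_{\theta_i}$. Let $S_i=\partial\mathcal L_i^\circ(\theta_i)$. We write $X=\OO(\eta)$ if $\|X\|_p\le C_p\eta$ for every $p$, uniformly in $i$ and $n$.

\begin{lemma}[expansion]\label{lem:exp}
We have $\hat\theta_i-\theta_i=\OO(H^{-1/2})$ and
\begin{equation}\label{expansion}
H(\hat\theta_i-\theta_i)=\Gamma(\theta_i)^{-1}S_i+W_i+\OO(H^{-1/2}).
\end{equation}
Here $W_i=\OO(1)$ depends only on the points of $\overline N$ with times in $(t_{i-2},t_i]$, where $t_{-1}=0$. For $i\ge2$, $\E W_i=\beta(\theta_i)+O(H^{-1}+\omega_{i-1})$.
\end{lemma}

\begin{proof}
Write $\theta=\theta_i$ and $x=\hat\theta_i-\theta$, and evaluate $\Gamma,\sfK,\sfJ$ at $\theta$.

\textbf{Step 1: the rate.} Lemma \ref{lem:forget}(ii) with $u=v=t_{i-1}$ gives
\begin{equation}\label{close}
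\sup_\vt|\partial^k\mathcal L_i(\vt;N)-\partial^k\mathcal L_i^\circ(\vt)|=\OO(1).
\end{equation}
Let $r(\vt)=H^{-1}\mathcal L_i(\vt;N)-y(\theta,\vt)$ and $\varepsilon=\max_{1\le k\le3}\sup_\vt|\partial^kr(\vt)|$. By \eqref{close} and Lemma \ref{lem:conc}, $\varepsilon=\OO(H^{-1/2})$. Since $\hat\theta_i$ is a maximizer and $\KK$ is convex, Lemma \ref{lem:sep} gives
\[
c|x|^2\le y(\theta,\theta)-y(\theta,\hat\theta_i)\le r(\hat\theta_i)-r(\theta)\le\varepsilon|x| .
\]
Thus $|x|\le C\varepsilon$.

\textbf{Step 2: the expansion.} We always have $|H^{-1}\partial\mathcal L_i(\hat\theta_i;N)|\le C\varepsilon^3$. Indeed, the left side vanishes if $\hat\theta_i\in\operatorname{int}K$. Otherwise $|x|\ge c$, so $\varepsilon\ge c$, and the left side is at most $C+\varepsilon\le C\varepsilon^3$. Taylor's formula for $\partial_\vt y(\theta,\cdot)$ and $\partial r$, together with \eqref{ident}, now yields
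\begin{equation}\label{taylor}
\Gamma x=\partial r(\theta)+\partial^2r(\theta)x+\tfrac12\sfK[x,x]+\OO(H^{-3/2}),
\end{equation}
where $\sfK[x,x]_j=\sfK_{jlm}x_lx_m$ and $\partial r(\theta)=H^{-1}\partial\mathcal L_i(\theta;N)$. Put $z=H^{-1}\Gamma^{-1}S_i$. By \eqref{taylor} and \eqref{close},
\[
x=z+\OO(H^{-1}),\qquad\partial^2r(\theta)=H^{-1}\partial^2\mathcal L_i^\circ(\theta)+\Gamma+\OO(H^{-1}),
\]
and both left sides are $\OO(H^{-1/2})$. Substituting in the quadratic terms of \eqref{taylor}, we obtain
\begin{equation}\label{second}
Hx=\Gamma^{-1}\partial\mathcal L_i(\theta;N)+q_i+\OO(H^{-1/2}),
\end{equation}
where
\[
q_i=\Gamma^{-1}\Big\{\big(\partial^2\mathcal L_i^\circ(\theta)+H\Gamma\big)z+\tfrac H2\sfK[z,z]\Big\}=\OO(1).
\]
By \eqref{bartlett} and \eqref{b},
\[
(\E q_i)_k=\Gamma^{kj}\Gamma^{lm}\big(\sfJ_{l,jm}+\tfrac12\sfK_{jlm}\big)+O(H^{-1})=\sfb(\theta)_k+O(H^{-1}).
\]

\textbf{Step 3: the edge term.} Restart the process one block earlier, and set $S_i'=\partial\mathcal L_i(\theta;N^{(t_{i-2})})$. For $i\ge2$, Lemma \ref{lem:forget}(ii) with $u=t_{i-2}$ and $v=t_{i-1}$ shows that $\partial\mathcal L_i(\theta;N)-S_i'$ is exponentially small in each $L^p$. For $i=1$ this difference is zero. So \eqref{second} gives \eqref{expansion} with
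\[
W_i=q_i+\Gamma^{-1}(S_i'-S_i).
\]
This variable has the stated dependence on $\overline N$, and it is $\OO(1)$ by \eqref{close}.

Finally, let $i\ge2$ and recall that $\E S_i=0$. In the full case the fitted intensity at $\theta_i$ is the true intensity of $N^{(t_{i-2})}$ on $I_i$. Then $S_i'$ is a martingale increment, and $\E S_i'=0$. In the truncated case, Lemma \ref{lem:smooth} gives
\[
\E S_i'=\sfe_H(\theta_{i-1},\theta_i)=\sfe(\theta_i)+O(e^{-cH}+\omega_{i-1}).\qedhere
\]
\end{proof}

\subsection{Proof of the GCLT}
Let $f:U\to\mathbb R^3$ be smooth. In either case, with $\hat\theta_i$ computed from the observed process, we show that
\begin{equation}\label{general}
Y_n=\sqrt n\Big\{\frac1{B_n}\sum_i\Big(\hat\theta_i-\frac{f(\hat\theta_i)}H\Big)-\Theta-\frac1{HT}\int_0^T(\beta-f)(\theta_s^*)ds\Big\}\to V_T^{1/2}\xi
\end{equation}
$\F_T^{\theta^*}$-stably in law. Theorem \ref{thm} is the case $f=\beta$.

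\smallskip
\textbf{Step 1: fixing the path.} By [C] and the left inequality of [BC],
\[
A_n:=h_n\sum_i\E[\omega_i^2\mid\F_{(i-1)\Delta_n}]\le n\,w(\Delta_n)=O_\PP(n\Delta_n^{2\gamma})=o_\PP(1).
\]
Stop the sum defining $\rho_n$ before the corresponding partial sum of $A_n$ exceeds $\eta$. Markov's inequality gives $\PP(\rho_n>\epsilon)\le\eta/\epsilon+\PP(A_n>\eta)$ for all $\epsilon,\eta>0$, so $\rho_n\to0$ in probability.

Every subsequence thus has a further subsequence along which $\rho_n\to0$ almost surely, and it is enough to prove \eqref{general} along the latter. In particular $\max_i\omega_i\to0$, so almost every path is continuous. By [E], its range $D$ is a compact subset of $U\cap\operatorname{int}K$.

It suffices to prove that $Y_n\to\mathcal N(0,V_T)$ in law for each such fixed path. Indeed, dominated convergence then gives $\E[Xg(Y_n)]\to\E[Xg(V_T^{1/2}\xi)]$ for all bounded $\F_T^{\theta^*}$-measurable $X$ and bounded continuous $g$, which is stable convergence. By Lemma \ref{lem:freeze}, we may also compute $Y_n$ from $N$ instead of $N^*$.

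\smallskip
\textbf{Step 2: negligible terms.} Let $F(\theta)=\theta+(\beta-f)(\theta)/H$. Since $B_nH=nT$, Lemma \ref{lem:exp} gives
\begin{align*}
Y_n={}&\frac1{T\sqrt n}\sum_i\Gamma(\theta_i)^{-1}S_i
+\frac1{T\sqrt n}\sum_i\{W_i-\beta(\theta_i)\}
-\frac1{T\sqrt n}\sum_i\{f(\hat\theta_i)-f(\theta_i)\}\\
&+\sqrt n\Big\{\frac1{B_n}\sum_iF(\theta_i)-\frac1T\int_0^TF(\theta_s^*)ds\Big\}+\OO(\sqrt n\,H^{-3/2}).
\end{align*}
The last term tends to zero because $\delta<3$. The function $F$ is Lipschitz on $D$, uniformly in $n$, so the fourth term is at most $C\sqrt n\,B_n^{-1}\sum_i\omega_i\le C\sqrt{\rho_n}$.

The $W_i$ are $1$-dependent and bounded in $L^2$. The second term therefore has variance $O(B_n/n)=O(h_n^{-1})$. Its mean is at most $Cn^{-1/2}(1+B_n/H+\sum_i\omega_i)$ in norm, which also tends to zero.

For the third term, choose $\eta>0$ such that the closed $\eta$-neighborhood of $D$ lies in $U$. By Lemma \ref{lem:exp} with $p=4$,
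\[
\PP\big(\max_i|\hat\theta_i-\theta_i|>\eta\big)\le CB_nH^{-2}\le Cnh_n^{-3}\to0 .
\]
Outside this event the third term is at most $Cn^{-1/2}\sum_i|\hat\theta_i-\theta_i|=\OO(\sqrt n\,H^{-3/2})$.

\smallskip
\textbf{Step 3: the Gaussian limit.} The first term is a sum of independent centered vectors. By \eqref{bartlett}, its covariance matrix is
\[
\frac1{T^2n}\sum_i\{H\,\Gamma(\theta_i)^{-1}+O(1)\}=\frac1{T^2}\sum_i\Delta_n\Gamma(\theta_i)^{-1}+O(h_n^{-1})\to V_T .
\]
By Lemma \ref{lem:conc} and \eqref{ident}, $S_i=\OO(\sqrt H)$. The fourth moments of the summands thus add up to $O(B_nH^2/n^2)=O(B_n^{-1})$. Lyapunov's theorem gives the limit $\mathcal N(0,V_T)$, which proves \eqref{general}.\qed

\subsection{Proof of Proposition \ref{prop:false}}
Take $f=\sfb$ in the truncated case of \eqref{general}. This is the first assertion. If $\theta^*\equiv\theta$, it shows that
\[
\sqrt n\,(\hT_n^{(CP)}-\Theta)=\frac{\sqrt n}{h_nT}\,\Gamma(\theta)^{-1}\sfe(\theta)+O_\PP(1).
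\]
Proposition \ref{prop:par} gives $\sfe(\theta)\ne0$. Condition [BC] forces $\delta>2$, so $\sqrt n/h_n\to\infty$.\qed

\end{document}
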